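\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{lemmaA}{Lemma A}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\NB}{\mathcal{N}_B}
\newcommand{\cmin}{\underline{c}}

\title{The Worst-Case Convergence Exponent of the Proximal Method of Multipliers for Isotropic $\ell^1$--TV Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how slowly the proximal method of multipliers can converge for isotropic $\ell^1$--TV denoising on a periodic grid of $N=n^2$ pixels. For every image, the optimality system has a H\"older error bound with exponent $2^{-N}$. For the fidelity weight $\alpha=2$ and every $n\ge 8$ divisible by four, we construct an image with three gray levels that admits no exponent above $2^{-N+9n}$. The worst-case exponent on these grids is therefore $2^{-N+O(\sqrt N)}$.

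The method is slow on this image from the usual starting point. If $n$ is large, the penalty parameters have a fixed positive lower bound, and the tolerances sum to at most one, then the multipliers stay at distance at least $n/10$ from the dual solution set until the sum $t_k$ of the penalties exceeds $2^{2^{N/8}}$. For exact minimization and bounded ratios $t_{k+1}/t_k$, we also find an open set of starting points from which this distance has exact order $t_k^{-\beta}$, where $\beta\le 2^{-N+9n}$, and the error of the restored image is not $o(t_k^{-1/2-\beta})$.
\end{abstract}

\section{Introduction}
We consider the isotropic $\ell^1$--TV problem
\begin{equation}\label{P}
\min_{u\in\R^N}\ \alpha\|u-y\|_1+\|\nabla u\|_{2,1}, \tag{$\mathcal P$}
\end{equation}
a standard model for removing salt-and-pepper noise from an image $y$ \cite{ChanEsedoglu,Nikolova}. Here $\alpha>0$, the $N=n^2$ pixels $x$ range over the periodic grid $(\mathbb Z/n\mathbb Z)^2$, and
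\[
(\nabla u)_x=(u_{x+(1,0)}-u_x,\ u_{x+(0,1)}-u_x),\qquad \|\nabla u\|_{2,1}=\sum_x|(\nabla u)_x|,
\]
where $|\cdot|$ is the Euclidean norm. The objective equals $\phi(Eu)$ with $Eu=(u,\nabla u)$ and $\phi(v,v')=\alpha\|v-y\|_1+\|v'\|_{2,1}$.

The proximal method of multipliers is due to Rockafellar \cite{RockALM}. Takeuchi \cite{Takeuchi} developed it for composite problems and used \eqref{P} to illustrate its implementation. Given penalty parameters $c_k\ge\cmin>0$, it computes, for $k=1,2,\dots$,
\begin{equation}\label{pmm}
\left\{\begin{array}{l}
u_k\approx\arg\min_u\ \phi_{c_k}(Eu+\lambda_{k-1}/c_k)+\frac1{2c_k}\|u-u_{k-1}\|^2,\\[5pt]
\lambda_k=\lambda_{k-1}+c_k\bigl(Eu_k-\prox_{\phi/c_k}(Eu_k+\lambda_{k-1}/c_k)\bigr),
\end{array}\right.
\end{equation}
where $\phi_c(v)=\min_w\{\phi(w)+\frac c2\|w-v\|^2\}$. The point $u_k$ is accepted when the gradient of the function being minimized has norm at most $\epsilon_k/c_k$, with $\sum_k\epsilon_k<\infty$. By \cite[Thm.~3.1]{Takeuchi}, the sequence $z_k=(u_k,\lambda_k)$ converges to a primal--dual solution. That paper also proves fast local convergence of a Newton method for each subproblem, but it leaves aside the rate of the outer iteration and lists the choice of $c_k$ and $\epsilon_k$ as future work.

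\medskip\noindent
\textbf{Error bounds and rates of convergence}

Let $T$ be the saddle-point operator of \eqref{P} and $Z^*$ its set of zeros. We say that an \emph{error bound with exponent $\gamma>0$} holds if, for every bounded set, there is a constant $C$ such that
\begin{equation}\label{eb}
\dist(z,Z^*)\le C\|a\|^\gamma\qquad\text{for all $z$ in that set and all } a\in T(z).
\end{equation}
The exponent $\gamma=1$ gives linear convergence of the exact method, and superlinear convergence when $c_k\to\infty$ \cite{Luque}. Smaller exponents give sublinear estimates \cite{LiMord,Luque}. For the anisotropic total variation the operator is polyhedral, so $\gamma=1$ \cite{Robinson}; see \cite[Prop.~3.2]{Gfrerer} for a recent use of this fact, and \cite{Sun} for an analysis of augmented Lagrangian methods in image restoration based on metric subregularity. The dual of the isotropic problem differs only in having discs in place of squares. One might therefore hope for an exponent, and a convergence rate, that do not depend on the size of the image. We show that this fails by almost the largest possible margin.

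\medskip\noindent
\textbf{Contributions}

Write $t_k=c_1+\dots+c_k$. For $n\ge8$ divisible by four, put
\begin{equation}\label{dbeta}
d=\tfrac12(2n-5)(n-6)\ge N-9n,\qquad \beta=\frac1{2^{d+1}-2}.
\end{equation}
We construct an image $y^{(n)}\in\{-1,0,1\}^N$, equal to a checkerboard outside $O(n)$ pixels, with the following properties when $\alpha=2$.
\begin{enumerate}
\item It admits no error bound with exponent above $1/(2^{d+1}-1)$. Every image admits the exponent $2^{-N}$, so the worst-case exponent is $2^{-N+O(\sqrt N)}$ (Theorem~\ref{thm:eb}).
\item Let $n$ be large in terms of $\cmin$, let $\sum_k\epsilon_k\le1$, and start from $\lambda_0=0$ and $u_0\in\{0,y\}$. Then $\lambda_k$ is at distance at least $n/10$ from every dual solution as long as $t_k\le2^{2^{N/8}}$. This holds for every choice of penalties $c_k\ge\cmin$, including adaptive ones (Theorem~\ref{thm:pmm}(ii)).
\item Suppose that the minimization is exact and $t_{k+1}/t_k$ is bounded. From a nonempty open set of starting points, the multiplier error has exact order $t_k^{-\beta}$, and the error of $u_k$ is not $o(t_k^{-1/2-\beta})$ (Theorem~\ref{thm:pmm}(iii)). Already for $n=8$ we have $\beta=1/4094$.
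\end{enumerate}

Exponentially small exponents are well known for general convex quadratic systems and linear matrix inequalities; the closest earlier results are those of Wang and Pang \cite{WangPang}, Luo and Sturm \cite{LuoSturm} and Sturm \cite{Sturm}. We take from this literature the idea of a chain of constraints, each of which takes the square root of the preceding error. Our positive error bound is an application of the same theory, included for comparison. The consequences of such bounds for projection methods are studied in \cite{BLY,DLW}, and long degenerate chains in another structured problem, matrix completion, are constructed in \cite{Tanigawa}.

In \eqref{P} the constraint matrix is the fixed grid gradient, so a chain has to be produced by the image. We show that one chain can run through all but $O(\sqrt N)$ pixels and that the method cannot avoid it from the usual starting point. We know of no earlier lower bound of this kind for total variation.

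Section 2 collects the facts that we need about duality and the proximal point algorithm. Section 3 constructs the image and treats the error bound. Section 4 treats the iteration \eqref{pmm}. The Appendix proves the error bound for discs used in Section 3.

\section{Preliminaries}
The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. We often use Hoffman's lemma \cite{Hoffman}: the distance to the solution set of a consistent finite system of linear equations and inequalities is at most a constant times the largest violation. Except in Section~\ref{sec:start}, constants may depend on $n$, $\alpha$ and $y$.

\subsection{Dual problem and the Lagrangian}
Write $\lambda=(q,p)\in\R^N\times(\R^2)^N$, so that $E^\top\lambda=q+\nabla^\top p$, and set
\[
Au=(u-y,\nabla u),\qquad B=\{(q,p)\mid |q_x|\le\alpha,\ |p_x|\le1\text{ for all }x\}.
\]
We call the components $q_x$ and $p_x$ \emph{blocks}. The Lagrangian is $(\lambda,Au)$ on $\R^N\times B$, and its maximal monotone operator is
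\begin{equation}\label{T}
T(u,\lambda)=\{(E^\top\lambda,\ w-Au)\mid w\in\NB(\lambda)\},
\end{equation}
where $\NB$ is the normal cone. The objective of \eqref{P} is finite and coercive. Hence $Z^*=U^*\times\Lambda^*$ is nonempty, where $U^*$ and $\Lambda^*$ are the primal and dual solution sets.

A vector $\lambda$ is \emph{dual feasible} if $\lambda\in B$ and $E^\top\lambda=0$. Its duality gap is
\begin{equation}\label{gap}
\gap(\lambda)=\min\eqref{P}+(q,y)=(Au^\circ,\lambda^\circ-\lambda)\qquad\text{for any }(u^\circ,\lambda^\circ)\in Z^*.
\end{equation}
Let $a\in T(z)$, with $w$ as in \eqref{T}, and let $\hat z=(\hat u,\hat\lambda)$ with $\hat\lambda$ dual feasible. Then
\begin{equation}\label{split}
(a,z-\hat z)=(w,\lambda-\hat\lambda)+(A\hat u,\hat\lambda-\lambda).
\end{equation}
Each block makes a nonnegative contribution to the first term. If $\hat z\in Z^*$, the same is true of the second term. If we only know that $\hat u\in U^*$, the second term is at least $-\gap(\hat\lambda)$.

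\subsection{The proximal point algorithm}
Let $J_c=(I+cT)^{-1}$. The iterates \eqref{pmm} satisfy $\|z_k-J_{c_k}z_{k-1}\|\le\epsilon_k$ \cite[Prop.~3.1]{Takeuchi}. Since $J_c$ is nonexpansive, they stay within $\sum_k\epsilon_k$ of the \emph{exact} sequence $z_k=J_{c_k}z_{k-1}$ with the same starting point and penalties. For an exact sequence, put
\[
a_k=(z_{k-1}-z_k)/c_k\in T(z_k),\qquad D_k=\dist(z_k,Z^*),\qquad z_\infty=\lim_k z_k,\qquad t_0=0.
\]
For every $\hat z$ we have
\begin{equation}\label{step}
\|z_{k-1}-\hat z\|^2=\|z_k-\hat z\|^2+2c_k(a_k,z_k-\hat z)+c_k^2\|a_k\|^2.
\end{equation}
The following facts are standard; the residual estimate in (b) goes back to \cite{BrezisLions}.

\begin{lemma}\label{lem:ppa}
Let $\{z_k\}$ be exact and $0\le j<k$.
\begin{itemize}
\item[\rm(a)] If $\hat u\in U^*$ and $\hat\lambda$ is dual feasible, then, for arbitrary positive penalties,
\[
\|z_k-\hat z\|^2+\|z_{j+1}-z_j\|^2\le\|z_j-\hat z\|^2+2(t_k-t_j)\gap(\hat\lambda).
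\]
\item[\rm(b)] $D_k\le D_j$, $\ \|z_k-z_\infty\|\le2D_k$, and $\cmin\,(t_k-t_j)\|a_k\|^2\le D_j^2$.
\item[\rm(c)] For every $z$, the function $c\mapsto\|z-J_cz\|$ is nondecreasing.
\end{itemize}
\end{lemma}
\begin{proof}
Summing \eqref{step} and using \eqref{split} gives (a). In particular, the distance to each point of $Z^*$ is nonincreasing, which gives the first two claims of (b). Monotonicity of $T$ implies $(a_{l-1}-a_l,a_l)\ge0$, so $\|a_l\|$ is nonincreasing. Also $\sum_{l=j+1}^kc_l^2\|a_l\|^2\le D_j^2$ by \eqref{step}. This proves (b).

For (c), let $c'\le c$, $b=\|z-J_cz\|$ and $b'=\|z-J_{c'}z\|$. Monotonicity and the Cauchy--Schwarz inequality give $(b-b')(b'/c'-b/c)\ge0$, which excludes $b<b'$.
\end{proof}

\section{The worst-case error bound}
We first state the result. The image $y^{(n)}$ is defined in Section~\ref{sec:image}.

\begin{theorem}\label{thm:eb}
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\roman{enumi})}
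\item For every $n\ge2$, $\alpha>0$ and $y\in\R^N$, the error bound \eqref{eb} holds with $\gamma=2^{-N}$.
\item Let $n\ge8$ be divisible by four, $\alpha=2$ and $y=y^{(n)}$. Then \eqref{eb} fails for every $\gamma>1/(2^{d+1}-1)$, where $d$ is given by \eqref{dbeta}.
\end{enumerate}
\end{theorem}

\subsection{The proof of Theorem~\ref{thm:eb} (i)}
The primal variable is handled by the usual argument for sums of Euclidean norms (cf.\ \cite{ZhouSo}).

\begin{lemma}\label{lem:primal}
Fix $z^\circ\in Z^*$. For $z$ in a bounded set and $a\in T(z)$,
\[
\dist(u,U^*)^2\le C\bigl((a,z-z^\circ)+\|a\|^2\bigr)\qquad\text{and}\qquad \dist(u,U^*)\le C\|a\|^{1/2}.
\]
\end{lemma}
\begin{proof}
We may assume $\|a\|\le1$, so the vector $w$ in \eqref{T} is bounded. Consider a block $b$, whose constraint is a ball of radius $R\in\{\alpha,1\}$. Its contribution to $(w,\lambda-\lambda^\circ)$ is $s_b=R|w_b|-(w_b,\lambda_b^\circ)$. If $|\lambda^\circ_b|<R$, then $s_b\ge(R-|\lambda_b^\circ|)|w_b|$. If $|\lambda^\circ_b|=R$, then $\bigl|w_b-|w_b|\lambda^\circ_b/R\bigr|^2=2|w_b|s_b/R$. By \eqref{split},
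\[
\dist(w,\NB(\lambda^\circ))^2\le C(a,z-z^\circ).
\]
The cone $\NB(\lambda^\circ)$ is polyhedral, $U^*=\{u\mid Au\in\NB(\lambda^\circ)\}$, and $\|w-Au\|\le\|a\|$. Hoffman's lemma gives the first estimate, and the second follows from it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eb} (i)]
Fix $z^\circ\in Z^*$. The set $\Lambda^*$ consists of the points of the polyhedron
\[
\Pi=\{\lambda\mid \|q\|_\infty\le\alpha,\ E^\top\lambda=0,\ (Au^\circ,\lambda^\circ-\lambda)=0\}
\]
that satisfy the $N$ constraints $|p_x|\le1$. Let $z$ lie in a bounded set and $a\in T(z)$; again we may assume $\|a\|\le1$. By \eqref{T}, \eqref{split} and Hoffman's lemma, $\dist(\lambda,\Pi)\le C\|a\|$. Lemma~A in the Appendix gives $\dist(\lambda,\Lambda^*)\le C\|a\|^{2^{-N}}$. Lemma~\ref{lem:primal} completes the proof.
\end{proof}

\subsection{A checkerboard image}\label{sec:image}
Let $n\ge8$ be divisible by four, and put
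\[
\alpha=2,\qquad M=n-6,\qquad H=2n-5.
\]
Thus $M\equiv2\pmod4$ and $d=HM/2$.

\medskip\noindent
\textbf{Coordinates.} Denote the pixel $(i,j)$ by $[\ell,m]$, where $\ell=-(i+j)$ is its \emph{level} and $m=j-i$. Every pixel has a unique representation with $-2\le m\le M+3$, with $\ell$ taken modulo $2n$, and with $\ell\equiv m\pmod 2$. Its four neighbors are $[\ell\pm1,m\pm1]$. The two components of $p_x$ at $x=[\ell,m]$ belong to the edges from $x$ to $[\ell-1,m-1]$ and to $[\ell-1,m+1]$. These two edges form the \emph{cell} of $x$. Every edge lies in exactly one cell.

\medskip\noindent
\textbf{Weights and loads.} Let $\chi_x=(-1)^\ell$ be the checkerboard. Given $p$, the \emph{weight} of an edge in the cell of $x$ is $-\chi_x$ times the corresponding component of $p_x$. The \emph{load} of a pixel is the sum of the weights of its four edges. From the definition of $\nabla$,
\begin{equation}\label{load}
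\text{the load of $x$ equals }\chi_x(\nabla^\top p)_x.
\end{equation}
Hence $(-\nabla^\top p,p)$ is dual feasible exactly when the pair of weights in each cell lies in the unit disc and all loads lie in $[-2,2]$.

\medskip\noindent
\textbf{The image.} Define a clean image $u^*$ as follows.
\begin{itemize}
\item $u^*=1$ (white) on the band $m\in\{-2,-1\}$ and on the $2\times2$ squares
\[
\{[0,4r],\ [-1,4r-1],\ [-1,4r+1],\ [-2,4r]\},\qquad r=0,\dots,(M-2)/4.
\]
\item $u^*=-1$ (black) on the band $m\in\{M+2,M+3\}$.
\item $u^*=0$ (gray) elsewhere.
\end{itemize}
Colors always refer to $u^*$. The \emph{noisy pixels} are the $d$ gray pixels with $1\le\ell\le H$ and $1\le m\le M$. We set $y^{(n)}=\chi$ on the noisy pixels and $y^{(n)}=u^*$ elsewhere. For example, with rows $i=0,\dots,7$, columns $j=0,\dots,7$ and the noisy pixels circled,
\[
y^{(8)}=\begin{pmatrix}
+&+&0&0&-&-&+&+\\
+&+&0&0&0&-&-&+\\
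+&+&0&\ominus&\oplus&0&-&-\\
-&+&+&0&\ominus&\oplus&0&-\\
-&-&+&+&0&\ominus&\oplus&0\\
0&-&-&+&+&0&\ominus&\oplus\\
\oplus&0&-&-&+&+&0&\ominus\\
\ominus&0&0&-&-&+&+&0
\end{pmatrix}.
\]
A \emph{jump edge} joins pixels of different colors, and a \emph{jump cell} is a cell containing a jump edge. The \emph{rim} consists of the pixels with $1\le\ell\le H+1$ and $m\in\{0,M+1\}$.

\medskip\noindent
\textbf{The chain.} List the pixels with $1\le\ell\le H+1$ and $1\le m\le M$ level by level, with $m$ decreasing on odd levels and increasing on even levels. Number them $x_{1-M/2},\dots,x_d$, so that level $1$ ends with $x_0=[1,1]$. An index $\nu$ is \emph{initial} or \emph{terminal} if $x_\nu$ is the first or the last pixel of its level. The cells of $x_1,\dots,x_d$ are the \emph{chain cells}; none of them is a jump cell.

For $\nu\ge1$ and $x_\nu=[\ell,m]$, the \emph{target} of $x_\nu$ is $[\ell-1,m-1]$ if $\ell$ is even and $[\ell-1,m+1]$ if $\ell$ is odd. The other neighbor on level $\ell-1$ is its \emph{side}. Thus a chain cell has a target edge and a side edge. Write the target as $x_{\pi(\nu)}$. The definitions give the following.
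\begin{itemize}
\item[(C1)] Every noisy pixel is the target of exactly one $x_\nu$, and every target is noisy.
\item[(C2)] If $\nu$ is initial, then $\pi(\nu)=\nu-1$. The four edges of the target are the two in its own cell, the target edge of $x_\nu$, and an edge in the cell of a rim pixel.
\item[(C3)] If $\nu$ is not initial, then $\pi(\nu)=\pi(\nu-1)-1$. The fourth edge of the target is now the side edge of $x_{\nu-1}$.
\item[(C4)] If $\nu$ is terminal, then the side of $x_\nu$ is a rim pixel. All edges of this rim pixel lie in jump cells or chain cells.
\end{itemize}

Define $p^*_x=(\nabla u^*)_x/|(\nabla u^*)_x|$ on jump cells. In each chain cell, give the target edge weight $1$ and the side edge weight $0$. Put $p^*_x=0$ in all other cells. Let $q^*=-\nabla^\top p^*$, $\lambda^*=(q^*,p^*)$ and $z^*=(u^*,\lambda^*)$.

\begin{lemma}\label{lem:saddle}
We have $z^*\in Z^*$. Under $p^*$, the load is $2$ at noisy pixels, $-2$ on the rim, $1$ at $[0,0]$ and at the pixels $x_\nu$ of level $H+1$, and $-1$ or $-\sqrt2$ at $[0,2]$.
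\end{lemma}
\begin{proof}
Only jump edges and target edges have nonzero weight. The weight of a jump edge is positive exactly when its endpoint with $\chi=1$ is the brighter one. We check that each pixel meets at most two edges of nonzero weight.

A white or black pixel has two neighbors in its own band or square, and meets no target edge. In particular $[0,0]$ has just one gray neighbor, $[1,1]$, and the edge between them has weight $1$.

A gray pixel with $m\in\{0,M+1\}$ has two neighbors in the adjacent band and two gray neighbors, and meets no target edge. On the rim, each of these two jump edges is the only one in its cell and has weight $-1$.

Now consider gray pixels with $1\le m\le M$. There are none on level $-1$. Those on levels $0$ and $-2$ have at most two nongray neighbors, which lie on level $-1$. For $[0,2]$ the corresponding edges lie in its own cell, so its load is $-1$ or $-\sqrt2$. Those on levels $1$ and $-3$ have exactly one nongray neighbor, and on level $1$ the jump edge has weight $1$. The remaining levels are $2,\dots,H+1$, where these pixels meet no jump edge. Finally, a pixel $x_\nu$ meets one target edge on levels $1$ and $H+1$, and two on levels $2,\dots,H$.

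This proves the stated loads and the dual feasibility of $\lambda^*$. At a noisy pixel, $q^*_x=-2\chi_x$ and $u^*_x-y_x=-\chi_x$. Together with the definition of $p^*$ on jump cells, this gives $Au^*\in\NB(\lambda^*)$. Hence $0\in T(z^*)$.
\end{proof}

For an arbitrary $p$, write $1+e_\nu$ for the sum of the two weights in the cell of $x_\nu$. For $\nu\ge1$, write $1-\delta_\nu$ for the weight of the target edge. The side edge then has weight $\delta_\nu+e_\nu$. The quantities $e_\nu$ and $\delta_\nu$ are affine functions of $p$ that vanish at $p^*$. The disc constraint of a chain cell becomes
\begin{equation}\label{disc}
\delta_\nu^2+(\delta_\nu+e_\nu)^2\le2\delta_\nu .
\end{equation}
Suppose that $p=p^*$ in the cells of the rim. By (C2) and (C3), the target of $x_\nu$ has load $2$ if and only if
\[
\delta_\nu=e_{\nu-1}\quad(\nu\text{ initial}),\qquad
\delta_\nu=e_{\pi(\nu)}+\delta_{\nu-1}+e_{\nu-1}\quad(\text{otherwise}).
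\]
Consequently, all noisy pixels have load $2$ if and only if
\begin{equation}\label{chain}
\delta_\nu=\sum_{\mu=\pi(\nu)}^{\nu-1}e_\mu,\qquad\nu=1,\dots,d.
\end{equation}
The next lemma shows that these relations force $p=p^*$ along the whole chain at a dual solution.

\begin{lemma}\label{lem:rigid}
Let $\rho\ge0$ and $|p_x|\le1$ for all $x$. Suppose that $|p_x-p_x^*|\le\rho$ on jump cells and that the loads of the noisy pixels are within $\rho$ of $2$. Then
\[
0\le\delta_\nu\le C\rho^{2^{1-\nu}},\qquad|e_\nu|\le C\rho^{2^{-\nu}},\qquad\nu=1,\dots,d.
\]
Every dual solution agrees with $p^*$ on all jump cells and chain cells.
\end{lemma}
\begin{proof}
We may assume $\rho\le1$. The cells of the rim and of $x_\mu$, $\mu\le0$, are jump cells. Hence $e_\mu=O(\rho)$ for $\mu\le0$, and \eqref{chain} holds up to $O(\rho)$. By \eqref{disc}, $0\le\delta_\nu\le2$ and $|e_\nu|\le\delta_\nu+\sqrt{2\delta_\nu}\le3\sqrt{\delta_\nu}$. The estimates follow by induction on $\nu$.

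A dual solution $\lambda$ satisfies $Au^*\in\NB(\lambda)$ and $E^\top\lambda=0$. It therefore satisfies the hypotheses with $\rho=0$.
\end{proof}

We now build dual feasible points that realize a square root at every link. Fix a terminal index $K\in\{1,\dots,d\}$ and $0<\theta\le\frac13$. Set
\begin{equation}\label{ramp}
e_\nu=\begin{cases}\theta^{2^{K-\nu}}&\text{if }0\le\nu\le K,\\ \theta&\text{if $\nu>K$ is terminal},\\ 0&\text{otherwise},\end{cases}
\end{equation}
and define $\delta_1,\dots,\delta_d$ by \eqref{chain}. This determines the chain cells. In the cell of $x_0$, put $\delta_0=e_0^2$, and give weight $1-\delta_0$ to the edge to $[0,0]$ and weight $\delta_0+e_0$ to the edge to $[0,2]$. Keep $p=p^*$ in all other cells, and let $\lambda^{K,\theta}=(-\nabla^\top p,p)$.

\begin{lemma}\label{lem:near}
The vector $\lambda^{K,\theta}$ is dual feasible and $\gap(\lambda^{K,\theta})=\theta^{2^{K+1}}$. Moreover:
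\begin{itemize}
\item[\rm(a)] For $0\le\nu\le K$ we have $e_\nu^2\le\delta_\nu\le\frac98e_\nu^2$. For $\nu>K$ we have $\theta\le\delta_\nu\le\theta+\frac18$, and $\delta_\nu=\theta$ if $\nu>K+n$.
\item[\rm(b)] Apart from the rim pixels in {\rm(C4)}, $q$ differs from $q^*$ only at pixels with $|q_x^*|\le\sqrt2$, and there by at most $\frac13$.
\end{itemize}
\end{lemma}
\begin{proof}
For $1\le\nu\le K$, the last term of \eqref{chain} is $e_{\nu-1}=e_\nu^2\le\frac19$, and the other nonzero terms are distinct higher powers of it. For $\nu>K$, the sum contains exactly one terminal index, which contributes $\theta$. The indices below $K$ contribute at most $\frac18$, and none of them occurs if $\nu>K+n$. This proves (a).

The constraint \eqref{disc} can be written as $e_\nu^2/\delta_\nu+2(\delta_\nu+e_\nu)\le2$. By (a), its left side is at most
\[
1+2\bigl(\tfrac18+\tfrac13\bigr)=\tfrac{23}{12}\quad(0\le\nu\le K),\qquad
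\tfrac13+2\bigl(\tfrac13+\tfrac18+\tfrac13\bigr)=\tfrac{23}{12}\quad(\nu>K).
\]
Thus all disc constraints hold. The noisy pixels have load $2$ by \eqref{chain}. The load of a rim pixel in (C4) is $-2$ plus a side weight in $[0,1]$. The only other loads that change are those of $[0,0]$, of $[0,2]$ and of the pixels $x_\nu$ on level $H+1$. They change by $-\delta_0$, $\delta_0+e_0$ and $e_\nu$, respectively. Lemma~\ref{lem:saddle} now gives (b) and dual feasibility.

Among the blocks where $Au^*\ne0$, only the cell of $x_0$ has changed. By \eqref{gap}, the gap is $\delta_0=\theta^{2^{K+1}}$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:eb} (ii)}
\begin{proof}
Let $Q=2^{d+1}$ and $\hat z=(u^*,\lambda^{d,\theta})$. The side edge of $x_d$ has weight at least $\theta$, so $\dist(\hat z,Z^*)\ge\theta$ by Lemma~\ref{lem:rigid}. Put $c=\theta^{2-Q}/8$ and $z=J_c\hat z$. Lemmas~\ref{lem:ppa}(a) and~\ref{lem:near} give $\|z-\hat z\|\le\theta/2$. Hence $a=(\hat z-z)/c\in T(z)$ satisfies
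\[
\|a\|\le4\theta^{Q-1},\qquad\dist(z,Z^*)\ge\theta/2 .
\]
As $\theta\to0$ we have $z\to z^*$, so \eqref{eb} requires $\gamma(Q-1)\le1$.
\end{proof}

\section{Convergence of the proximal method of multipliers}
A poor error bound does not by itself show that a given sequence is slow, since the sequence may avoid the points at which the bound is attained. The next theorem concerns the iterates themselves.

\begin{theorem}\label{thm:pmm}
Let $\cmin>0$, and let $\{z_k\}$ be generated by \eqref{pmm} with $c_k\ge\cmin$.
\begin{enumerate}\renewcommand{\labelenumi}{\rm(\roman{enumi})}
\item For every $n\ge2$, $\alpha>0$ and $y$, every exact sequence satisfies
\[
\|z_k-z_\infty\|=O\bigl(t_k^{-2^{-N-1}}\bigr),\qquad\sum_kc_k\dist(u_k,U^*)^2<\infty .
\]
\item There is an $n_0$, depending only on $\cmin$, with the following property. Let $n\ge n_0$ be divisible by four, $\alpha=2$ and $y=y^{(n)}$. If $u_0\in\{0,y\}$, $\lambda_0=0$ and $\sum_k\epsilon_k\le1$, then
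\[
\dist(\lambda_k,\Lambda^*)\ge\frac n{10}\qquad\text{whenever }t_k\le2^{2^{N/8}}.
\]
\item Let $n\ge8$ be divisible by four, $\alpha=2$ and $y=y^{(n)}$. Fix penalties with $\sup_{k\ge1} t_{k+1}/t_k<\infty$, and let $\beta$ be given by \eqref{dbeta}. There are a constant $C$ and an open set, with $z^*$ in its closure, such that every exact sequence starting in this set satisfies
\[
C^{-1}t_k^{-\beta}\le\dist(\lambda_k,\Lambda^*)\le Ct_k^{-\beta}\quad\text{for all large }k,
\qquad
\limsup_{k\to\infty}t_k^{1/2+\beta}\dist(u_k,U^*)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The diameter of $B$ is $\sqrt{20}\,n$ when $\alpha=2$, so the error in (ii) is a fixed fraction of the largest possible error. With a constant penalty it persists for a doubly exponential number of outer iterations. With $c_k=2^k$ it persists for all $k\le2^{N/8}-1$. Statement (ii) concerns the distance of the multipliers, and does not assert a large error in the objective value or in the image.
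\end{remark}

\subsection{The proof of Theorem~\ref{thm:pmm} (i)}
\begin{proof}
By Lemma~\ref{lem:ppa}(b), $\|a_k\|=O(t_k^{-1/2})$ and $\|z_k-z_\infty\|\le2D_k$. Theorem~\ref{thm:eb}(i) gives the first claim. Fix $z^\circ\in Z^*$. By \eqref{step} and $c_k\ge\cmin$, the series $\sum_kc_k\bigl((a_k,z_k-z^\circ)+\|a_k\|^2\bigr)$ converges. Lemma~\ref{lem:primal} gives the second claim.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:pmm} (ii)}\label{sec:start}
At first the method behaves as it does on a perfect checkerboard, where the weights in each cell tend to $(\frac12,\frac12)$. A dual solution for $y^{(n)}$ has weights $(1,0)$ in every chain cell. Between these two states lies a point with weights $(\frac23,\frac13)$ in most cells and a doubly exponentially small gap. Lemma~\ref{lem:ppa}(a) then prevents the iterates from moving away from that point.

\begin{proof}
All asymptotic notation in this proof refers to $n\to\infty$ and is uniform over the penalties $c_k\ge\cmin$. Inexactness changes each iterate by at most $1$. Since $(\sqrt7-2)/6>1/10$, it suffices to show, for the exact sequence and $t_k\le 2^{2^{N/8}}$, that
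\begin{equation}\label{goal}
\dist(\lambda_k,\Lambda^*)\ge\tfrac16(\sqrt7-2)\,n-o(n).
\end{equation}

\emph{Step 1: the perfect checkerboard.} Let $\bar T$ and $\bar J_c$ be the operator and resolvent for the image $\chi$. Let $\mathcal S$ be the three-dimensional space of points with $u=s_1\chi$, $q=s_2\chi$ and all weights equal to $s_3$. The operator $\bar T$ commutes with the unit translations of the grid followed by a change of sign. It also commutes with transposition of the grid, which exchanges the two components of $p_x$. The common fixed space of these linear isometries is $\mathcal S$, so $\bar J_c\mathcal S\subset\mathcal S$. The point $\bar z\in\mathcal S$ with $(s_1,s_2,s_3)=(0,-2,\frac12)$ is a zero of $\bar T$.

Let $\bar z_0=(0,0)$ if $u_0=0$ and $\bar z_0=(\chi,0)$ if $u_0=y$, and let $\bar z_k=\bar J_{c_k}\bar z_{k-1}$. Then $\bar z_k\in\mathcal S$ and $\|\bar z_k-\bar z\|\le3n$. Put $\tau=n^{1/4}$, and assume $\tau\ge\cmin$. Let $j$ be the first index with $t_j\ge\tau$, and define
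\[
c'=\min(c_j,\tau),\qquad z'=J_{c'}z_{j-1},\qquad\bar z'=\bar J_{c'}\bar z_{j-1}.
\]
We have $\tau\le t_{j-1}+c'\le2\tau$. By Lemma~\ref{lem:ppa}(b), $\bar T(\bar z')$ contains an element of norm at most $3n/\sqrt{\cmin\tau}=o(n)$.

Let $(s_1,s_2,s_3)$ be the coordinates of $\bar z'$, and consider the three parts of this element in \eqref{T}. The $u$-part gives $s_2+4s_3=o(1)$. Since $|s_2|\le2$, the disc constraints are inactive for large $n$. The $p$-part is then $-s_1\nabla\chi$, so $s_1=o(1)$. If $s_2>-2$, the $q$-part would have norm at least $(1-s_1)n$. Hence $s_2=-2$, and we obtain
\begin{equation}\label{settled}
\|\bar z'-\bar z\|=o(n).
\end{equation}

\emph{Step 2: the iterates before $j$.} The operators $T$ and $\bar T$ differ by a constant vector of norm $\|y-\chi\|\le2\sqrt{N-d}\le6\sqrt n$. Thus $\|J_cz-\bar J_c\tilde z\|\le\|z-\tilde z\|+6c\sqrt n$ for all $z,\tilde z$. It follows that
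\begin{equation}\label{follow}
\max\Bigl\{\|z'-\bar z'\|,\ \max_{k<j}\|z_k-\bar z_k\|\Bigr\}\le6\sqrt n\,(1+2\tau)=o(n).
\end{equation}
A pair of equal weights is at distance at least $1/\sqrt2$ from $(1,0)$. By Lemma~\ref{lem:rigid}, $\dist(\lambda_k,\Lambda^*)\ge\sqrt{d/2}-o(n)$ for $k<j$. This proves \eqref{goal} for these indices.

\emph{Step 3: the later iterates.} Choose a terminal index $K\in[N/8,N/8+n]$ and put $\hat z=(u^*,\lambda^{K,1/3})$. By Lemmas~\ref{lem:rigid} and~\ref{lem:near}(a),
\begin{equation}\label{far}
\dist(\lambda^{K,1/3},\Lambda^*)^2\ge\tfrac29(d-K)=\tfrac7{36}N-O(n).
\end{equation}
Let $\xi$ have target and side weights $(\frac12,-\frac12)$ in the cells of $x_1,\dots,x_K$, and $(\frac16,-\frac16)$ in the cells of $x_{K+1},\dots,x_d$. Let all its other entries, including its $u$- and $q$-parts, be zero. Then
\[
\xi\perp\mathcal S,\qquad\|\xi\|^2=\frac K2+\frac{d-K}{18}=\frac N9+O(n).
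\]
We also have $\|\hat z-\bar z-\xi\|=O(\sqrt n)$. Indeed, all entries are bounded, and the $u$- and $q$-parts vanish at noisy pixels. The cells of $x_1,\dots,x_K$ contribute $O(1)$ by \eqref{ramp} and Lemma~\ref{lem:near}(a). The cells with nonterminal index $\nu>K+n$ contribute nothing. Only $O(n)$ blocks remain.

Let $k\ge j$ and $t_k\le2^{2^{N/8}}$, so that $t_k\gap(\lambda^{K,1/3})\le1$. Lemma~\ref{lem:ppa}(a) and (c), followed by \eqref{settled} and \eqref{follow}, give
\begin{align*}
\|z_k-\hat z\|^2&\le\|z_{j-1}-\hat z\|^2-\|z_{j-1}-z'\|^2+2\\
&=\|\bar z_{j-1}-\bar z-\xi\|^2-\|\bar z_{j-1}-\bar z\|^2+o(N)=\frac N9+o(N).
\end{align*}
Combining this with \eqref{far} proves \eqref{goal}.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:pmm} (iii)}
Let $Q=2^{d+1}$, so that $\beta=1/(Q-2)$ and $Q\beta=1+2\beta$. Let $\mathcal B$ be the open ball of radius $1/20$ about $z^*$. Every $J_c$, and the projection onto $Z^*$, maps $\mathcal B$ into itself.

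We regard $e_d$ as an affine function of $z$. It has Lipschitz constant $\sqrt2$ and vanishes on $Z^*$. Let $\zeta=(0,-\nabla^\top p,p)$, where $p$ has weight $1$ on the side edge of $x_d$ and weight $0$ elsewhere. By \eqref{ramp} and Lemma~\ref{lem:near}(a),
\begin{equation}\label{tangent}
(0,\lambda^{d,s}-\lambda^*)=s\zeta+O(s^2).
\end{equation}
Let $Z'=U^*\times\Lambda'$, where $\Lambda'$ is the polyhedron defined by
\[
E^\top\lambda=0,\qquad\|q\|_\infty\le2,\qquad\|\lambda-\lambda^*\|_\infty\le\tfrac14,\qquad p=p^*\text{ on jump cells and chain cells}.
\]
Its points are dual feasible, because $p^*=0$ on the remaining cells. By (C1)--(C4), they satisfy $q=q^*$ at the noisy pixels and at the rim pixels in (C4). Hence $Z'\subset Z^*$. Since $\sqrt2+\frac14+\frac13<2$, Lemma~\ref{lem:near} and \eqref{gap} also give
\begin{equation}\label{shift}
\lambda+\lambda^{d,s}-\lambda^*\ \text{ is dual feasible with gap }s^Q\qquad(\lambda\in\Lambda',\ 0<s\le\tfrac13).
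\end{equation}
The next lemma gives a better error bound in the directions other than $\zeta$.

\begin{lemma}\label{lem:local}
Let $z\in\mathcal B$, $a\in T(z)$, $z^\circ\in Z^*\cap\mathcal B$ and $\rho=\bigl((a,z-z^\circ)+\|a\|^2\bigr)^{1/2}$. Then, with $C$ independent of these points,
\[
\dist(z,Z^*)\le C\rho^{2/Q},\qquad\dist(z-e_d(z)\zeta,\ Z')\le C\rho^{4/Q}.
\]
\end{lemma}
\begin{proof}
We may assume $\rho\le1$. On a jump cell, $(\nabla u^\circ)_x$ is a multiple of $p^*_x=p_x^\circ$ with coefficient at least $\frac12$. Since $1-(p_x^*,p_x)\ge\frac12|p_x-p^*_x|^2$, the identity \eqref{split} gives $|p_x-p_x^*|\le2\rho$. At a noisy pixel, $|u^\circ_x-y_x|\ge\frac12$, so \eqref{split} gives $|q_x-q^*_x|\le2\rho^2$. As $\|E^\top\lambda\|\le\rho$, the load there is within $3\rho$ of $2$.

Lemma~\ref{lem:rigid} now shows that $e_d=O(\rho^{2/Q})$, while $\delta_1,\dots,\delta_d$ and $e_1,\dots,e_{d-1}$ are $O(\rho^{4/Q})$. Let $\tilde\lambda$ be the dual part of $z-e_d(z)\zeta$. Then $\tilde p-p^*=O(\rho^{4/Q})$ on jump cells and chain cells, $\|E^\top\tilde\lambda\|\le\rho$, and $\|\tilde\lambda-\lambda^*\|_\infty\le\frac14$. The vector $\tilde q$ differs from $q$ only at $x_d$ and at its side. At $x_d$ we have $|\tilde q|\le\frac54$, and at the side $\tilde q=q^*+O(\rho^{4/Q})$ by (C4).

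Hoffman's lemma yields $\dist(\tilde\lambda,\Lambda')=O(\rho^{4/Q})$, and Lemma~\ref{lem:primal} yields $\dist(u,U^*)=O(\rho^{1/2})$. This proves the second estimate. The first follows from it and the bound on $e_d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pmm} (iii)]
Let $\Gamma=\sup_{k\ge1}t_{k+1}/t_k$. Constants may depend on the penalties, but not on $z_0\in\mathcal B$.

\emph{Step 1: upper bounds.} Apply \eqref{step} and Lemma~\ref{lem:local} with $z^\circ$ the projection of $z_{k-1}$ onto $Z^*$. This gives $c_kD_k^Q\le C(D_{k-1}^2-D_k^2)$. For $t_k\ge2t_1$, let $k^-$ be the last index with $t_{k^-}\le t_k/2$, so that $t_{k^-}\ge t_k/(2\Gamma)$. Summation gives $t_kD_k^Q\le CD_{k^-}^2$, and therefore
\[
(t_k^\beta D_k)^Q\le C\,(t_{k^-}^\beta D_{k^-})^2.
\]
Since $Q>2$, induction shows that $D_k\le Ct_k^{-\beta}$. This is the asserted upper bound.

Lemma~\ref{lem:ppa}(b) with $j=k^-$ now gives $\|a_k\|\le Ct_k^{-1/2-\beta}$. Apply Lemma~\ref{lem:local} again, with $z^\circ$ the projection of $z_k$. Then $\rho^2\le Ct_k^{-1/2-2\beta}$, and hence
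\begin{equation}\label{transverse}
\dist(z_k-e_d(z_k)\zeta,\ Z')\le Ct_k^{-\beta-2\beta/Q}\qquad(t_k\ge2t_1).
\end{equation}

\emph{Step 2: persistence of the last link.} Let $k^+$ be the first index with $t_{k^+}\ge2t_k$, so that $t_{k^+}\le2\Gamma t_k$. We claim that for every sufficiently small $\varepsilon>0$ there is a $k_0$ such that, for $k\ge k_0$ and $s=\varepsilon t_k^{-\beta}$,
\begin{equation}\label{persist}
e_d(z_k)\ge s\quad\Longrightarrow\quad e_d(z_l)\ge2^{-\beta}s\quad\text{for }k<l\le k^+.
\end{equation}
It suffices to consider $l$ with $e_d(z_l)<s$. Let $i\in(k,l]$ be the first index with $e_d(z_i)<s$. Choose $\tilde z$ on the segment from $z_{i-1}$ to $z_i$ with $e_d(\tilde z)=s$. Then $\tilde z=z_i+\tilde c\,a_i$ for some $\tilde c\in(0,c_i]$, so $z_i=J_{\tilde c}\tilde z$.

The function $z\mapsto\dist(z-e_d(z)\zeta,Z')$ is convex. By \eqref{transverse}, there is a $z^\sharp\in Z'$ with $\|\tilde z-z^\sharp-s\zeta\|\le Ct_k^{-\beta-2\beta/Q}$. Put $\hat z=z^\sharp+(0,\lambda^{d,s}-\lambda^*)$, so that $e_d(\hat z)=s$. Apply Lemma~\ref{lem:ppa}(a) to the sequence $\tilde z,z_i,\dots,z_l$. By \eqref{tangent} and \eqref{shift},
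\begin{align*}
\|z_l-\hat z\|&\le Ct_k^{-\beta-2\beta/Q}+Cs^2+(4\Gamma t_ks^Q)^{1/2}\\
&=s\bigl(C\varepsilon^{-1}t_k^{-2\beta/Q}+Cs+2\sqrt\Gamma\,\varepsilon^{Q/2-1}\bigr).
\end{align*}
Choose $\varepsilon\le\frac14$ small and then $k_0$ large, so that $t_{k_0}\ge2t_1$, $s\le\frac13$, and the last bracket is at most $(1-2^{-\beta})/\sqrt2$. This proves \eqref{persist}.

Since $2^{-\beta}s\ge\varepsilon t_{k^+}^{-\beta}$, the implication can be iterated. Define the open set
\[
\mathcal O=\{z_0\in\mathcal B\mid e_d(z_k)>\varepsilon t_k^{-\beta}\text{ for some }k\ge k_0\}.
\]
Every sequence starting in $\mathcal O$ satisfies
\begin{equation}\label{lower}
e_d(z_l)\ge\tfrac12\varepsilon t_l^{-\beta}\qquad\text{for all large }l.
\end{equation}
This gives the lower bound on $\dist(\lambda_l,\Lambda^*)$.

To see that $z^*$ lies in the closure of $\mathcal O$, take $k$ large, $s=2\varepsilon t_k^{-\beta}$ and $z_0=(u^*,\lambda^{d,s})$. Lemma~\ref{lem:ppa}(a) gives $\|z_k-z_0\|\le\sqrt2\,s(2\varepsilon)^{Q/2-1}<s/4$. Hence $e_d(z_k)>s/2$ and $z_0\in\mathcal O$. These starting points tend to $z^*$ as $k\to\infty$.

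\emph{Step 3: the restored image.} Let $z_0\in\mathcal O$ and let $k$ be large. In this step, averages are taken over $k<l\le k^+$ with weights $c_l/(t_{k^+}-t_k)$. Let $\eta$ be the average of $\dist(u_l,U^*)$, and let $(\tilde q,\tilde p)$ be the average of $\lambda_l$.

Write $a_l=(E^\top\lambda_l,w_l-Au_l)$ as in \eqref{T}. Since $a_l\to0$ and $z_l\in\mathcal B$, the blocks of $w_l$ corresponding to the nonzero blocks of $Au^*$ have norm at least $\frac12$. In particular, $q_l=q^*$ at noisy pixels. Also
\[
\tilde q+\nabla^\top\tilde p=\frac{u_k-u_{k^+}}{t_{k^+}-t_k}=O(1/t_k).
\]
Thus the loads of the noisy pixels under $\tilde p$ are $2+O(1/t_k)$.

Fix a jump cell $x$, a unit vector $v\perp p_x^*$, and put $b_l=(v,p_{l,x})$. We have $|p_{l,x}|=1$ and $w_{l,x}=|w_{l,x}|p_{l,x}$. The relation $\lambda_{l-1}-\lambda_l=c_l(w_l-Au_l)$ gives
\[
(1+c_l|w_{l,x}|)\,b_l=b_{l-1}+c_l\,(v,(\nabla u_l)_x).
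\]
The function $u\mapsto(v,(\nabla u)_x)$ vanishes on $U^*$, so $(1+c_l/2)|b_l|\le|b_{l-1}|+2c_l\dist(u_l,U^*)$. By summation, the average of $|b_l|$ is at most $4\eta+2/t_k$. The unit vectors $p_{l,x}$ and $p_x^*$ are within $1/20$ of each other, so $|p_{l,x}-p_x^*|\le2|b_l|$. Therefore $\tilde p_x-p_x^*=O(\eta+1/t_k)$.

Apply Lemma~\ref{lem:rigid} to $\tilde p$ and average \eqref{lower}. We obtain $t_k^{-\beta}\le C(\eta+1/t_k)^{2/Q}$. Since $Q\beta/2=\frac12+\beta<1$, this yields $\eta\ge C^{-1}t_k^{-1/2-\beta}$ for large $k$. Hence some $l\in(k,k^+]$ satisfies $\dist(u_l,U^*)\ge C^{-1}t_l^{-1/2-\beta}$, which completes the proof.
\end{proof}

\section*{Conclusion}
On periodic grids with side length divisible by four, the worst-case error bound exponent of isotropic $\ell^1$--TV denoising is $2^{-N+O(\sqrt N)}$. The same is true of the convergence exponent in $t_k$ of the exact proximal method of multipliers, for penalties bounded away from zero with bounded ratios $t_{k+1}/t_k$. Thus the convergence theorem of \cite{Takeuchi} cannot be supplemented by a power rate in $t_k$ whose exponent is independent of the image size, even for the application treated in that paper.

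These are worst-case results. The construction uses the value $\alpha=2$ and the periodic boundary condition, and we make no claim about other weights or typical images. The asymptotic rate is proved for an open set of starting points; for the usual starting point we have proved the doubly exponential delay. We have not tried to optimize the factor $1/8$ in that delay.

\section*{Appendix}
\subsection*{A. An error bound for a polyhedron and discs}
The following is a special case of the error bounds for convex quadratic systems in \cite{WangPang,LuoSturm}. We give the proof because we need an exponent that counts only the discs.

\begin{lemmaA}
Let $\Pi$ be a polyhedron in the space of $\lambda=(q,p)$, let $X$ be a set of $r$ pixels, and suppose that $S=\{\lambda\in\Pi\mid|p_x|\le1\text{ for }x\in X\}$ is nonempty. For $\lambda$ in a bounded set with $|p_x|\le1$ for $x\in X$,
\[
\dist(\lambda,S)\le C\dist(\lambda,\Pi)^{2^{-r}}.
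\]
\end{lemmaA}
\begin{proof}
We use induction on $r$, the case $r=0$ being trivial. We may assume $\varepsilon=\dist(\lambda,\Pi)\le1$. The projection $\lambda'$ of $\lambda$ onto $\Pi$ satisfies $|p_x'|\le1+\varepsilon$ for $x\in X$. If some point of $\Pi$ satisfies all $r$ disc constraints strictly, moving $\lambda'$ a distance $O(\varepsilon)$ toward that point produces a point of $S$, and we are done.

Otherwise, the theorem of the alternative for convex inequalities \cite[Thm.~21.1]{RockCA} gives numbers $\omega_x\ge0$, not all zero, such that $h(\lambda)=\sum_{x\in X}\omega_x(|p_x|^2-1)$ is nonnegative on $\Pi$. Fix $\lambda^\circ\in S$. It minimizes $h$ on $\Pi$, with value zero. The first-order optimality condition gives
\[
\sum_{x\in X}\omega_x|p'_x-p^\circ_x|^2\le h(\lambda')=O(\varepsilon).
\]
Choose $x$ with $\omega_x>0$ and let $\Pi'=\Pi\cap\{p_x=p^\circ_x\}$. The same inequality, applied to points of $S$, shows that $\Pi'$ and $X\setminus\{x\}$ define the same set $S$. By Hoffman's lemma, $\dist(\lambda,\Pi')=O(\sqrt\varepsilon)$. The induction hypothesis finishes the proof.
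\end{proof}

\end{document}
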